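# Zeroth-Order Multimodal Sampling from One Point per Mode and Applications to Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationarity guarantees for non-log-concave sampling certify the shape of a distribution within each mode, but not the mass that each mode receives. We ask when these masses can be recovered from evaluations of an unnormalized density. We give a polynomial-time algorithm that samples in total variation from a mixture of log-concave densities, and estimates its normalizing constant, given one typical point from each component. The components may overlap, differ in shape, be discontinuous and have arbitrary weights. Only their sum is evaluated. In particular, the algorithm estimates the volume of a union of convex bodies from a single membership oracle and one typical point per body. We then prove that isoperimetry cannot replace log-concavity. For smooth densities satisfying a Poincaré or log-Sobolev inequality with polynomial constants, estimating the normalizing constant takes $e^{\Omega(d)}$ queries. So does sampling a mixture of two such densities, even with gradients and exact samples from both. Finally, we obtain a posterior sampler for a class of multimodal black-box inverse problems that needs no initial points and only an average-case accurate generative prior.

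## 1. Introduction

We consider sampling from $\pi=e^{-f}/Z$ on $\mathbb R^d$ given zeroth-order (ZO) evaluations of $f$. For non-log-concave targets, Sahin, Sharif and Hashemi (2026) showed that a ZO Langevin method reaches relative Fisher information (FI) $\varepsilon$ in $O(d^7L^4/\varepsilon^4)$ iterations, where $L$ bounds the Lipschitz constants of $f$ and $\nabla f$. They work in the stationarity framework of Balasubramanian et al. (2022), for which sharper rates are now known with gradient access (Chewi and Wibisono, 2026; Chen et al., 2026).

Small FI gives small total variation (TV) distance when $\pi$ has a moderate Poincaré constant. With two separated modes, however, every reweighting of the modes is nearly stationary. Some side information is unavoidable, because finding a mode can take exponentially many queries (Ge, Lee and Risteski, 2018; He and Zhang, 2025). The remaining question is this:

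> *Once the modes have been found, can they be given their correct weights in polynomial time?*

Our **first main contribution** is a positive answer for mixtures of log-concave densities, with no separation, common shape or minimum weight. The difficulty is that the components cannot be queried individually. They can merge and split as the target is localized, and a local chain does not remain in one of them. Our algorithm never identifies a component. It follows a population of particles down a tree of boxes. The analysis shows that the $\chi^2$-information between a particle and its final box is bounded by a multiple of the number of components, however deep the tree is.

Our **second main contribution** is a negative answer when the components satisfy only an isoperimetric inequality. Each component is then easy to sample, but its mass is exponentially hard to estimate. The obstruction is not a hidden mode, since it persists when exact samples are supplied.

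Our results are as follows.

- From one typical point per component, we sample and estimate $Z$ with polynomially many evaluations (Theorem 1 and Corollary 1). This upgrades an FI guarantee to a TV guarantee whenever the sampler visits every component (Corollary 2).
- Under a Poincaré or log-Sobolev inequality, integration and two-component sampling both require $e^{\Omega(d)}$ queries (Theorem 2).
- When signal and measurement jointly form a mixture of log-concave densities, we sample the posterior in TV on average over the measurement, without initial points (Theorem 3). This covers discontinuous piecewise-affine forward models.

Appendix A compares these results with earlier work. Proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Zeroth-Order Sampling

A query at $x$ returns $f(x)\in(-\infty,\infty]$. A *box* is a product of intervals, and $\pi_v$ denotes $\pi$ conditioned on the box $v$. A measure has Poincaré constant at most $C_{\rm PI}$ if $\operatorname{Var}(g)\le C_{\rm PI}\,\mathbb E\|\nabla g\|^2$ for all bounded smooth $g$.

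Fix $s>0$. For $x\in v$, let $k_v(x,\cdot)$ be the density of $x+s\zeta$, with $\zeta\sim\mathcal N(0,I)$, after it is folded into $v$ by coordinatewise reflection. This kernel is symmetric and positive. Our local move is a folded version of the proximal sampler (Lee, Shen and Tian, 2021).

- The **ideal step** $P_v$ draws $\tilde x\sim k_v(x,\cdot)$, then draws from the density proportional to $\pi(\cdot)k_v(\tilde x,\cdot)$ on $v$.
- The **ZO step** $\widehat P_v$ draws the same $\tilde x$ and then $B$ independent proposals from $k_v(\tilde x,\cdot)$. It selects one with probability proportional to $e^{-f}$.

Here and below, a selection is arbitrary if all its weights vanish.

### 2.2. Black-Box Inverse Problems

The measurement model is
$$y=A(x)+\xi,\qquad x\sim p\ \text{ on }\mathbb R^d,\qquad \xi\sim\psi\ \text{ on }\mathbb R^m, \tag{1}$$
with $x$ and $\xi$ independent. The map $A$ can only be evaluated. The noise density $\psi$ is known and can be sampled. The prior density $p$ is available through a score-based generative model (SGM).

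### 2.3. What Stationarity Leaves Open

Let $\pi=\sum_jw_j\pi_j$, and let $\nu=\rho\pi$ with $\rho$ smooth and positive. Put $w_j'=w_j\pi_j(\rho)$ and $\nu_j=\rho\pi_j/\pi_j(\rho)$. Since $\mathrm{FI}(\nu\|\pi)=\int\|\nabla\log\rho\|^2d\nu$,
$$\nu=\sum_jw_j'\nu_j,\qquad \mathrm{FI}(\nu\|\pi)=\sum_jw_j'\,\mathrm{FI}(\nu_j\|\pi_j). \tag{2}$$
Small FI therefore makes $\nu_j$ close to $\pi_j$ for each well-visited component with a moderate Poincaré constant. It need not make $w'$ close to $w$; see Cheng et al. (2023).

## 3. Methods

We first give the sampler and its guarantee. We then show that isoperimetry of the components is insufficient, and finally turn to posterior sampling.

### 3.1. Zeroth-Order Sampling from One Point per Mode

**Assumption 1.** The target is $\pi=\sum_{j=1}^Kw_j\pi_j$. For every $j$ and every box $v$ with $\pi_j(v)>0$, the measure $\pi_j(\cdot\mid v)$ has Poincaré constant at most $C_{\rm PI}$.

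Log-concavity is useful because it survives restriction to boxes. The next assumption fixes a spatial resolution and permits discontinuities.

**Assumption 2.** The density $\pi$ vanishes outside a known cube $\mathcal Q$ of side $R$. For some $r\in(0,R)$, there is a function $\pi^*$ with $\int_{\mathcal Q}\pi^*\le3$ such that $\pi(x)\le\pi^*(x')$ whenever $x,x'\in\mathcal Q$ and $\|x-x'\|_\infty\le r$.

The side information is an unlabeled list of *seeds*. Fix $\varepsilon\in(0,1/2]$.

**Assumption 3.** The algorithm receives a random nonempty list $\mathsf S$ of at most $S$ points of $\mathcal Q$. There are random points $x_j$ with $\operatorname{law}(x_j)\le M\pi_j$ and $\sum_jw_j\,\mathbb P(x_j\notin\mathsf S)\le\varepsilon$.

One sample from each component gives $S=K$ and $M=1$. The seeds may be dependent, and the other entries of the list may be adversarial. The algorithm knows the bounds $K,C_{\rm PI},r,S,M$, but not the decomposition or $\pi^*$.

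**The algorithm.** Bisect $\mathcal Q$ along the coordinates in cyclic order, to depth $n=d\lceil\log_2(R/r)\rceil$. This gives a binary tree of half-open boxes with root $o=\mathcal Q$ and leaves of side at most $r$.

A *run* starts from $v_0=o$, $q_0=1$ and the uniform distribution $\mu_0$ on $\mathsf S$. For $t=0,\dots,n-1$:

1. Draw $N$ independent particles from $\mu_t$. Move each independently by $\tau_t$ steps of $\widehat P_{v_t}$.
2. Choose a particle uniformly, and let $v_{t+1}$ be the half of $v_t$ that contains it.
3. Let $\mu_{t+1}$ be the empirical distribution of the particles in $v_{t+1}$. Multiply $q_t$ by the fraction of particles in $v_{t+1}$ to obtain $q_{t+1}$.

The run returns a uniform point $X\in v_n$ and the weight
$$W=\operatorname{vol}(v_n)\,e^{-f(X)}/q_n .$$
The algorithm makes $H$ independent runs. It outputs their mean weight $\widehat Z$ and one of their points $\hat x$, selected with probability proportional to weight.

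Division by $q_n$ corrects for seeds that visit a region too often or too rarely. The danger is that the population loses the particles needed to reach some leaves. To control this, consider an *ideal walker*, which takes $\tau_t$ steps of $P_{v_t}$ and then enters the half containing it.

Let $v$ have depth $t<n$, let $\ell\subset v$ be a leaf of positive mass, and let $v'$ be the half of $v$ containing $\ell$. Define
$$h_{\ell,\ell}=1,\qquad g_{v,\ell}=\frac{\mathbf 1_{v'}\,h_{v',\ell}}{\pi_v(v')},\qquad h_{v,\ell}=P_v^{\tau_t}g_{v,\ell}. \tag{3}$$
Thus $\pi_v(\ell)g_{v,\ell}(x)$ is the probability that the walker ends in $\ell$, given that it is at $x$ after its steps in $v$. Write $\lambda=s^2/(s^2+C_{\rm PI})$.

**Proposition 1.** *Suppose Assumption 1 holds and every $\tau_t\ge1/\lambda$. Then every internal node $v$ of positive mass satisfies*
$$\sum_{\ell\subset v}\pi_v(\ell)\,\|g_{v,\ell}\|_{L^2(\pi_v)}^2\le4K .$$

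Without local moves, the left side would be the number of positive-mass leaves below $v$. The local moves reduce it to $O(K)$ even if they never cross between modes.

We use the parameters
$$s=\frac r{\sqrt{2\log(2dB)}},\quad \tau_0=\Big\lceil\frac{KM}{\lambda\varepsilon^2}\Big\rceil,\quad \tau_t=\Big\lceil\frac1\lambda\Big\rceil\ (t\ge1),\quad N=\Big\lceil\frac{nKSM}{\varepsilon^3}\Big\rceil,\quad H=\Big\lceil\frac S{\varepsilon^2}\Big\rceil .$$
Put $T=\sum_t\tau_t$, and let $B$ be the least integer with $B\ge MT/\varepsilon$. It exists because $T$ grows only logarithmically in $B$.

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathbb E\,\big\|\operatorname{law}(\hat x\mid\mathsf S)-\pi\big\|_{\rm TV}\le50\varepsilon,\qquad \mathbb E\,\big|\widehat Z/Z-1\big|\le50\varepsilon .$$
*With $\kappa=1+C_{\rm PI}/r^2$, the number of evaluations of $f$ is*
$$\widetilde O\Big(\kappa^2\,n\,\big(n+KM/\varepsilon^2\big)^2\,KM^2S^2/\varepsilon^6\Big),$$
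*and each is accompanied by $O(d)$ arithmetic operations and scalar random draws.*

The TV bound conditions on the list, so the same seeds can be reused for any number of samples. For fixed $\kappa$, the distance between modes enters only through $\log R$.

**Corollary 1.** *Let $\pi$ be supported in $\mathcal Q$. Assumptions 1 and 2 hold, and hence seeds suffice for polynomial-time sampling and integration, in each of these cases.*

| | Target | $C_{\rm PI}$ | Admissible $r<R$ |
|---|---|---|---|
| (a) | Mixture of $\alpha$-strongly log-concave densities, with $f$ being $L_1$-Lipschitz on $\mathcal Q$ | $1/\alpha$ | $r\le1/(L_1\sqrt d)$ |
| (b) | Mixture of log-concave densities with covariances at least $\sigma^2I$ | $O(dR^2)$ | $r\le c\sigma/d^{3/2}$ |
| (c) | Uniform measure on a union of $K$ convex bodies, each of diameter at most $D_0$ and containing a ball of radius $r_0$ | $O(KD_0^2)$ | $r\le r_0/(Kd^{3/2})$ |

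In case (c), only membership in the union is queried. A uniform point from each body satisfies Assumption 3 with $M=K$.

Stationary samplers also supply seeds.

**Corollary 2.** *In the setting of (2), suppose Assumption 1 holds, every $w_j'\ge\omega$, and $\mathrm{FI}(\nu\|\pi)\le\omega/(16C_{\rm PI})$. Then $S=\lceil(2/\omega)\log(1/\varepsilon)\rceil$ independent draws from $\nu$ satisfy Assumption 3 with $M=2$.*

**Remark 1 (unbounded support).** Restrict $\pi$ to a cube with $\pi(\mathcal Q^c)\le\varepsilon/M$. Assumption 1 is inherited, and Assumption 2 is then required of the restriction. Move any list entry outside the cube to its center. In the analysis, replace an $x_j$ outside the cube by a fresh draw from $\pi_j(\cdot\mid\mathcal Q)$. Assumption 3 then holds with $M+1$ and $4\varepsilon$.

**Remark 2 (the seeds must be typical).** The dependence on $M$ cannot be made polylogarithmic. For a uniformly random subspace $E$ of dimension $d/2$, take the union of the unit ball and
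$$\{x:\ \|x_E\|\le100,\ \|x_{E^\perp}\|\le1/10\}.$$
The second body has at least $10^{d/2}$ times the volume of the first. The ball of radius $1/10$ gives seeds for both with $M=e^{O(d)}$. Yet a fixed point outside the unit ball lies in the second body with probability $e^{-\Omega(d)}$. With $e^{o(d)}$ queries, an algorithm therefore sees only the unit ball with probability $1-o(1)$, and its output misses almost all the mass.

### 3.2. Isoperimetry Does Not Suffice

Assumption 1 concerns the restrictions of each component. We now show that a Poincaré inequality for the components alone is not enough.

For a constant $C$, let $\mathcal C_d$ be the class of $C^2$ potentials such that:

- $\|\nabla^2f\|\le Cd^2$ everywhere;
- the measure $e^{-f}/Z$ has second moment and Poincaré constant at most $C$;
- $f$ is $Cd$-Lipschitz.

A *request* returns either $(f,\nabla f,\nabla^2f)$ at a chosen point or an independent exact sample from $e^{-f}/Z$.

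**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all large $d$ and every randomized algorithm making at most $e^{d/10}$ requests.*

*(a) For some $f\in\mathcal C_d$, it estimates $\log Z$ to additive error $d/10$ with probability less than $2/3$.*

*(b) Suppose it may address requests separately to two potentials. For some $f_1,f_2\in\mathcal C_d$, its output is at TV distance at least $2/5$ from the density proportional to $e^{-f_1}+e^{-f_2}$.*

*Both statements remain true if the Lipschitz condition on $f$ is replaced by a log-Sobolev inequality with constant $Cd^2$.*

The class $\mathcal C_d$ satisfies Assumptions 1–3 of Sahin et al., under which sampling takes polynomial time. Part (a) therefore separates sampling from integration exponentially.

The instances in (b) can also be restricted to a cube of constant side while keeping the components' Poincaré constants bounded. They then satisfy our Assumption 2 with $r\asymp d^{-3/2}$, and Assumption 3 with $S=2$ and $M=1$. Only the requirement on smaller boxes fails.

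### 3.3. Zeroth-Order Posterior Sampling with an SGM Prior

In model (1), the pair $(x,y)$ can be simulated, and this replaces the seeds. We access the prior through two samplers.

**Assumption 4.** We can sample from a law within TV distance $\delta$ of $p$. Given $\tilde x$, we can also sample from a law whose TV distance to $\operatorname{law}(x\mid x+s\zeta=\tilde x)$ is at most $\delta$ on average over $\tilde x\sim p*\mathcal N(0,s^2I)$.

A reverse diffusion provides such samplers when started from pure noise and from noise level $s$. Its errors are governed by the mean-square score error and the discretization (Chen et al., 2023). In contrast, Sahin et al. assume a score error bound at every point.

Let $\mathcal Q\subset\mathbb R^m$ be a cube of side $R$ with $\mathbb P(y\in\mathcal Q)\ge1-\varepsilon$. Let $\bar\pi$ be the law of $(x,y)$ given $y\in\mathcal Q$. Choose $a\in(0,R)$ so that shifting $\psi$ by at most $a$ along a coordinate axis changes it by at most $\varepsilon/m$ in $L^1$.

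We make one run on $\mathbb R^d\times\mathcal Q$, with four changes:

1. The initial particles are simulated pairs, with the measurement folded into $\mathcal Q$.
2. Only the $y$-coordinates are bisected, to depth $n=m\lceil\log_2(R/a)\rceil$. The run always enters the half containing the observed measurement.
3. The local step proposes the signal using the second sampler of Assumption 4. It weights a proposed pair $(x',y')$ by $\psi(y'-A(x'))$.
4. The output $\hat x$ is the signal coordinate of a draw from $\mu_n$. It is arbitrary if the population dies or $y\notin\mathcal Q$.

**Theorem 3.** *Suppose $\bar\pi$ satisfies Assumptions 1 and 2, with $\mathbb R^d\times\mathcal Q$ in place of the cube. There are parameters $s$ and $\delta_0=\widetilde\Omega((\varepsilon/(\kappa n))^3)$ such that, under Assumption 4 with $\delta\le\delta_0$,*
$$\mathbb E_y\big\|\operatorname{law}(\hat x\mid y)-\operatorname{law}(x\mid y)\big\|_{\rm TV}\le30\varepsilon .$$
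*The algorithm uses $\widetilde O(K\kappa^3n^4/\varepsilon^5)$ evaluations of $A$ and calls to the prior samplers.*

For example, let $p$ be a compactly supported mixture of $K_1$ log-concave densities, and let $\psi$ be log-concave. Let $A$ be affine on each of $K_2$ unknown convex cells. Then $\bar\pi$ has at most $K_1K_2$ log-concave pieces, and Corollary 1(b) bounds $\kappa$ in terms of their scales.

## 4. Conclusion

One typical point per component makes log-concave mixtures tractable from function values alone. For components that are merely isoperimetric, even exact samples do not suffice.

We have not optimized the polynomial exponents. Two questions remain open: whether the dependence on $\kappa$ can be made logarithmic for log-concave components, and whether Theorem 2 holds when the smoothness and isoperimetric constants are both independent of $d$.

## A. Comparison to Related Work

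### A.1. Multimodal Sampling Algorithms

Ge, Lee and Risteski (2018) need no seeds, but their components are translates of one strongly log-concave density. Koehler, Lee and Vuong (2025) allow isoperimetric components and initialize with samples from $\pi$ itself, so the correct weights are supplied by the data. We use their observation that a mixture has few slow eigenfunctions.

The closest work is that of Lee and Santana-Gijzen. Their 2024 bounds depend on the component weights along an annealing path. Their 2025 algorithm starts from a point in each mode, and assumes that each component keeps substantial relative mass when the target is tilted toward its point. Theorem 1 needs no balance condition along a path. It asks instead that the points be typical.

Our estimator descends from Knuth's (1975) tree estimator, self-reducibility (Jerrum, Valiant and Vazirani, 1986), and population versions of these ideas (Aldous and Vazirani, 1994; Rubinstein, 2013). The martingale decomposition in Lemma 4 is standard for particle filters (Del Moral, 2004). The new steps are Proposition 1 and its use along a random branch to correct an unknown initial distribution.

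### A.2. Integration and Posterior Sampling

Dyer, Frieze and Kannan (1991) estimate the volume of one convex body. Methods for unions (Karp and Luby, 1983; Banerjee et al., 2026) access the sets individually. Vempala and Wibisono (2026) sample nonconvex sets under a global isoperimetric inequality and a volume growth condition, which resembles Assumption 2.

Theorem 2 builds on the fact that local exploration cannot reveal the size of a random regular graph before a collision occurs (Goldreich and Ron, 2002; Ben-Hamou, Oliveira and Peres, 2018). We realize this obstruction by a smooth potential that is isoperimetric on all of $\mathbb R^d$ and can be queried anywhere.

Posterior sampling with a general diffusion prior is intractable under cryptographic assumptions (Gupta et al., 2024). Xun, Gupta and Price (2025) obtain positive results for linear measurements under global or local log-concavity. Theorem 3 allows multimodal posteriors and nonlinear black-box forward models.

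## B. Theoretical Results

**Notation.** We write $\mu(g)=\int g\,d\mu$, and TV distance is the supremum over events. Sums over nodes omit those of zero $\pi$-mass. The letters $c,C$ denote absolute constants, and $\widetilde O,\widetilde\Omega$ hide logarithms of the parameters.

A run is *steered* toward a leaf $\ell$ if step 2 always chooses the half containing $\ell$. If that half has no particles, all later $q_t$ are zero. Proposition 1 and Lemmas 1–4 apply to any binary tree of boxes of depth $n$, with no folding in unbounded coordinates.

We use these standard facts about Poincaré constants (Bobkov, 1999; Bakry, Gentil and Ledoux, 2014):

- A log-concave measure has constant at most $C\operatorname{tr}\operatorname{Cov}$, and an $\alpha$-strongly log-concave measure has constant at most $1/\alpha$.
- Constants are subadditive under convolution.
- Reweighting by a function with values in $[1/K,1]$ costs at most a factor $K$.

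### B.1. Lemmas

The single-component case of the first lemma is due to Chen et al. (2022).

**Lemma 1.** *Under Assumption 1, write $\pi_v=\sum_jw_{j,v}\pi_{j,v}$. On $L^2(\pi_v)$, the operator $P_v$ is self-adjoint, $0\preceq P_v\preceq I$, and*
$$\langle g,(I-P_v)g\rangle\ge\lambda\sum_jw_{j,v}\operatorname{Var}_{\pi_{j,v}}(g). \tag{4}$$
*Its spectral projection $\Pi_v$ onto $(1-\lambda,1]$ has rank at most $K$.*

*Proof.* First let $X\sim\pi_{j,v}$ and $Y=X+s\zeta$. For bounded $\varphi$, put $u(x)=\mathbb E\varphi(x+s\zeta)$. Then $\nabla u(x)=s^{-1}\mathbb E[(\varphi(x+s\zeta)-u(x))\zeta]$, so $\|\nabla u(x)\|^2\le s^{-2}\operatorname{Var}\varphi(x+s\zeta)$. The Poincaré inequality gives
$$\operatorname{Var}u(X)\le\frac{C_{\rm PI}}{s^2}\big(\operatorname{Var}\varphi(Y)-\operatorname{Var}u(X)\big).$$
The squared maximal correlation of $X$ and $Y$ is therefore at most $1-\lambda$. Since maximal correlation is symmetric, $\mathbb E\operatorname{Var}(g(X)\mid Y)\ge\lambda\operatorname{Var}g(X)$.

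Now let $X\sim\pi_v$ have component label $J$, and let $\widetilde X$ be the fold of $Y$. The operator $P_v$ is conditional expectation given $\widetilde X$ followed by its adjoint, which gives self-adjointness and $0\preceq P_v\preceq I$. Moreover,
$$\langle g,(I-P_v)g\rangle=\mathbb E\operatorname{Var}(g(X)\mid\widetilde X)\ge\mathbb E\operatorname{Var}(g(X)\mid Y,J),$$
which proves (4).

On the subspace where every $\pi_{j,v}(g)$ vanishes, (4) gives $\langle g,P_vg\rangle\le(1-\lambda)\|g\|^2$. This subspace has codimension at most $K$ and meets the range of $\Pi_v$ only at zero. ∎

**Lemma 2.** *Let $(X_i,W_i)_{i\le H}$ be i.i.d. with $W_i\ge0$ and $\mathbb EW_i\le1$. Select $I$ with probability proportional to $W_I$. For every measurable set $E$,*
$$\mathbb P(X_I\in E)\ge\mathbb E\Big[W_1\frac H{W_1+H};\,X_1\in E\Big].$$

*Proof.* By symmetry, the left side is at least $H\,\mathbb E[W_1/\sum_iW_i;\,X_1\in E,\,W_1>0]$. Apply Jensen's inequality to $\sum_{i\ge2}W_i$. ∎

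Call kernels $\widehat P_v$ *$\beta$-accurate* if, at every depth $t<n$,
$$\sum_{v\text{ of depth }t}\ \int_v\|P_v(x,\cdot)-\widehat P_v(x,\cdot)\|_{\rm TV}\,\pi(dx)\le\beta .$$

**Lemma 3.** *Under Assumption 2, the ZO steps with $s=r/\sqrt{2\log(2dB)}$ are $(4/B)$-accurate.*

*Proof.* Draw $X\sim\pi$, let $v$ be its box at depth $t$, and draw $\widetilde X\sim k_v(X,\cdot)$. Define
$$\omega_0=\frac{\pi(X)}{\int_v\pi(x)k_v(x,\widetilde X)\,dx},\qquad \mathsf E=\{\|X-\widetilde X\|_\infty\le r\}.$$
Folding contracts each coordinate, and $\pi(X)\le\pi^*(\widetilde X)$ on $\mathsf E$. The denominator of $\omega_0$ is the density of $\widetilde X$. Hence
$$\mathbb P(\mathsf E^c)\le2de^{-r^2/(2s^2)}=1/B,\qquad \mathbb E[\omega_0;\mathsf E]\le\int\pi^*\le3. \tag{5}$$
Given $\widetilde X$, the ideal output has the conditional law of $X$, and $\omega_0$ is its density relative to the proposal. By Lemma 2, the mean TV error is at most $\mathbb E\min(1,\omega_0/B)\le4/B$. ∎

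### B.2. Proof of Proposition 1

Induction in (3), using invariance of $\pi_v$, gives
$$\pi_v(g_{v,\ell})=1,\qquad\sum_\ell\pi_v(\ell)\,g_{v,\ell}=1\quad\pi_v\text{-a.e.}, \tag{6}$$
and the same identities for $h_{v,\ell}$. With norms in $L^2(\pi_v)$, set
$$I_v=\sum_\ell\pi_v(\ell)\|h_{v,\ell}\|^2,\qquad J_v=\sum_\ell\pi_v(\ell)\|g_{v,\ell}\|^2 .$$
If $\ell$ lies below the child $v'$, then $\pi_v(\ell)=\pi_v(v')\pi_{v'}(\ell)$ and $\|g_{v,\ell}\|^2=\|h_{v',\ell}\|^2_{L^2(\pi_{v'})}/\pi_v(v')$. Thus
$$J_v=\sum_{v'\text{ child of }v}I_{v'}. \tag{7}$$

For a unit vector $e\in L^2(\pi_v)$, Cauchy–Schwarz and (6) give
$$\sum_\ell\pi_v(\ell)\langle g_{v,\ell},e\rangle^2\le\sum_\ell\pi_v(\ell)\,\pi_v(g_{v,\ell}e^2)=1 .$$
Summing over an orthonormal basis of the range of $\Pi_v$ yields $\sum_\ell\pi_v(\ell)\|\Pi_vg_{v,\ell}\|^2\le K$. Since $(1-\lambda)^{2\tau_t}\le e^{-2}<1/4$, we have $P_v^{2\tau_t}\preceq\Pi_v+\frac14I$. Therefore
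$$I_v\le K+J_v/4. \tag{8}$$
Leaves have $I_\ell=1$. Induction using (7) and (8) now gives $I_v\le2K$ and $J_v\le4K$. ∎

### B.3. Proof of Theorem 1

We first show that the population can follow a typical branch, whatever else its initial distribution contains.

**Lemma 4.** *Assume the hypotheses of Proposition 1, and let the steps be $\beta$-accurate. Let $\mu_0$ be a random probability measure, and let $\nu$ be a random measure with $\nu\le S\mu_0$ and $\mathbb E\nu\le M\pi$. Independently draw a leaf $\ell$ with probability $\pi(\ell)$, and steer a run toward it. Put $\Lambda=q_n/\pi(\ell)$.*

*Then $\mathbb E\Lambda\le1$. There is also a random measure $\Gamma\le S\Lambda\mu_n$ with $\mathbb E[\Gamma\mid\ell]\le M\pi_\ell$ and*
$$\mathbb E(1-\Gamma(1))_+\le\mathbb E(1-\nu(h_{o,\ell}))_++\varepsilon+MT\beta+2\sqrt{\frac{nKSM}{N\varepsilon}}. \tag{9}$$

*Proof.* **Total mass.** Let $\Lambda_t=q_t/\pi(v_t)$. Reveal $v_{t+1}$ only after the particles at depth $t$ have moved. It equals a child $v'$ with probability $\pi_{v_t}(v')$. In that case, $\Lambda_t$ is multiplied by the fraction of particles in $v'$ divided by $\pi_{v_t}(v')$. So $\Lambda_t$ is a nonnegative supermartingale starting at one, and
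$$\mathbb E\Lambda_n\le1,\qquad\mathbb P\big(\max_t\Lambda_t>1/\varepsilon\big)\le\varepsilon. \tag{10}$$

**Marked particles.** From now on, let $\mathcal F_t$ contain $\ell$, $\mu_0$, $\nu$, and the run and its marks through the construction of $\mu_t$. The marks are used only in the analysis.

Mark an initial particle with probability $d\nu/(S\,d\mu_0)$. Let $\underline P_v=P_v\wedge\widehat P_v$ be the common part of the two kernels. A particle keeps its mark when its transition comes from this common part, and copies inherit marks.

Let $\mu_t^\circ$ be the marked part of $\mu_t$, and put $\Gamma_t=S\Lambda_t\mu_t^\circ$. Then $\Gamma_0=\nu$ and
$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]=\frac{(\Gamma_t\underline P_{v_t}^{\tau_t})|_{v_{t+1}}}{\pi_{v_t}(v_{t+1})}.$$
Since $\pi_v\underline P_v\le\pi_v$, induction gives
$$\mathbb E[\Gamma_t\mid\ell]\le M\pi_{v_t}. \tag{11}$$

Take $\Gamma=\Gamma_n$, and set $G_t=\Gamma_t(h_{v_t,\ell})$. Then $G_0=\nu(h_{o,\ell})$ and $G_n=\Gamma(1)$. If $X^1,\dots,X^N$ are the moved particles at depth $t$, then
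$$G_{t+1}=\frac{S\Lambda_t}N\sum_{i\text{ marked}}g_{v_t,\ell}(X^i).$$
We may therefore write $G_{t+1}=G_t-D_t+\eta_t$, where $\eta_t$ is a martingale difference and
$$D_t=\Gamma_t\big(P_{v_t}^{\tau_t}-\underline P_{v_t}^{\tau_t}\big)g_{v_t,\ell}\ge0 .$$

**Drift.** Apply (11) and average over $\ell$ using (6). This gives
$$\mathbb ED_t\le M\sum_{v\text{ of depth }t}\pi(v)\big(1-\pi_v\underline P_v^{\tau_t}1\big)\le M\tau_t\beta .$$
The last inequality follows by telescoping and $\pi_v\underline P_v\le\pi_v$.

**Variance.** The particles and their marks are conditionally i.i.d., so
$$\mathbb E[\eta_t^2\mid\mathcal F_t]\le\frac{S\Lambda_t}N\,\Gamma_t\underline P_{v_t}^{\tau_t}\big(g_{v_t,\ell}^2\big).$$
By (11) and Proposition 1, $\mathbb E[\eta_t^2;\Lambda_t\le1/\varepsilon]\le4KSM/(N\varepsilon)$.

Outside the exceptional event in (10),
$$G_n=G_0-\sum_tD_t+\sum_t\eta_t\mathbf 1\{\Lambda_t\le1/\varepsilon\}.$$
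The terms of the last sum are orthogonal, and $(1-G_n)_+\le1$ always. This proves (9). ∎

*Proof of Theorem 1.* **The seeds.** Take $\nu=\sum_jw_j\mathbf 1\{x_j\in\mathsf S\}\delta_{x_j}$. It is a subprobability measure on the list, so $\nu\le S\mu_0$. Also $\mathbb E\nu\le M\pi$.

Use (4), Proposition 1, and the inequality $u^{2\tau}(1-u)\le1/(2\tau)$ on $[0,1]$. They give
$$\mathbb E_\ell\sum_jw_j\operatorname{Var}_{\pi_j}(h_{o,\ell})\le\frac{\mathbb E_\ell\|g_{o,\ell}\|^2}{2\lambda\tau_0}\le\frac{2\varepsilon^2}M .$$
Since $\sum_jw_j\pi_j(h_{o,\ell})=1$, Jensen's inequality and Assumption 3 imply
$$\mathbb E\Big(\sum_jw_jh_{o,\ell}(x_j)-1\Big)^2\le2\varepsilon^2 .$$
The terms with $x_j\notin\mathsf S$ have total mean at most $\varepsilon$, because $\mathbb E_\ell h_{o,\ell}=1$. Thus $\mathbb E(1-\nu(h_{o,\ell}))_+\le3\varepsilon$.

Lemmas 3 and 4 now give $\mathbb E(1-\Gamma(1))_+\le10\varepsilon$. Let $\mathsf G=\{q_n\ge\pi(v_n)/(2S)\}$, and let $\Delta$ be the probability that $\mathsf G$ fails in the steered run, conditional on the list. Since $\Gamma(1)\le S\Lambda$,
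$$\mathbb E\Delta\le20\varepsilon. \tag{12}$$

**Change of measure.** Condition on the list. Let $\mathbb E^*$ refer to drawing $X\sim\pi$ and steering toward its leaf $\ell$.

An actual run chooses each half with probability equal to its fraction of particles. On the event that it reaches $\ell$, its history therefore has density $q_n$ relative to the run steered toward $\ell$. The factor $1/q_n$ in $W$ cancels this density. For every nonnegative function $\Psi$ of the history and $X$, we obtain
$$\mathbb E[W\Psi]=Z\,\mathbb E^*[\Psi;\,q_n>0]. \tag{13}$$
In particular, $\mathbb EW\le Z$.

On $\mathsf G$, we have $W/Z\le2SU$, where $U=\operatorname{vol}(\ell)\pi(X)/\pi(\ell)$. Leaves have side at most $r$, so
$$\mathbb E^*U\le\sum_\ell\operatorname{vol}(\ell)\sup_\ell\pi\le\int\pi^*\le3 .$$
By (13), the variable $W'=W\mathbf 1_{\mathsf G}$ satisfies
$$\mathbb EW'=(1-\Delta)Z,\qquad\mathbb E(W-W')\le\Delta Z,\qquad\mathbb E(W')^2\le6SZ^2 .$$
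Hence $\mathbb E|\widehat Z/Z-1|\le2\Delta+\sqrt{6S/H}$.

For sampling, apply Lemma 2 to $W/Z$ and use (13). The law of $\hat x$ dominates the measure
$$E\longmapsto\mathbb E^*\Big[\frac H{W/Z+H};\ \mathsf G,\ X\in E\Big].$$
This measure is also dominated by $\pi$, and its mass is at least $1-\Delta-6S/H$. The TV error is thus at most $\Delta+6S/H$.

Averaging over the list and using (12) proves both bounds. The number of evaluations is $H(NTB+1)$, where $T=\widetilde O(\kappa(n+KM/\varepsilon^2))$ and $B=O(MT/\varepsilon)$. ∎

### B.4. Proofs of Corollaries 1 and 2

*Corollary 1.* In (a) and (b), the Poincaré bounds follow from the standard facts above, applied to each restriction. In (a), take $\pi^*=e\pi$.

In (b), let $z_j$ be the mean of $\pi_j$. On the ball of radius $\sigma/9$ about $z_j$, the density is at least $e^{-Cd}\sup\pi_j$ (Lovász and Vempala, 2007, Theorem 5.14). If $\|x-x'\|\le\theta\sigma/9$, then $(1-\theta)x'+\theta z_j=(1-\theta)x+\theta z$ for some $z$ in that ball. Log-concavity gives
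$$\pi_j(x)\le e^{C\theta d}\,\pi_j\big((1-\theta)x'+\theta z_j\big).$$
The right side integrates in $x'$ to $e^{C\theta d}(1-\theta)^{-d}$, which is at most $3$ for $\theta=c/d$. Mixing these majorants gives $\pi^*$.

In (c), let $\pi_j$ be proportional to the indicator of body $j$ divided by the number of bodies containing the point. This reweights a uniform measure by a function in $[1/K,1]$, which gives the stated $C_{\rm PI}$.

The $r$-neighborhood of a body in $\|\cdot\|_\infty$ lies in its dilate by $1+1/(Kd)$ about the center of its inner ball. The neighborhood of the union therefore has at most $1+K(e^{1/K}-1)\le e$ times the union's volume. Let $\pi^*$ be its indicator divided by the volume of the union. ∎

*Corollary 2.* A Poincaré inequality implies $\mathrm{TV}^2\le4C_{\rm PI}\,\mathrm{FI}$ (Guillin et al., 2009, Theorem 3.1). By (2), $\|\nu_j-\pi_j\|_{\rm TV}\le1/2$.

Thus $\nu$ dominates $\omega(\nu_j\wedge\pi_j)$. This measure has mass at least $\omega/2$, and its normalization is at most $2\pi_j$. Let $x_j$ be the first draw attributed to this part of $\nu$. If there is none, which has probability at most $\varepsilon$, take a fresh draw from $\pi_j$. ∎

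### B.5. Proof of Theorem 2

The symbols introduced in this subsection are local to it.

**Construction.** Put $D=10^7$, $\rho=4\sqrt D$ and $N_0=\lceil e^{d/4}\rceil$. Let $N\in\{N_0,N_0^2\}$, so that $2N\le e^d$ for large $d$. Write $\mathbb B_u$ for the centered ball of radius $u$.

Take independent uniform permutations $\sigma_1,\sigma_2$ of $[N]$, and form the $4$-regular multigraph with edges $(u,\sigma_i(u))$. Place vertex $1$ at $z_1=0$ and the others independently and uniformly in $\mathbb B_D$. Let $z_e(t)$, for $t\in[0,1]$, run along the segment representing edge $e$.

Choose a smooth function $\mathsf h$ with $0\le\mathsf h''\le2$, with $\mathsf h(u)=u^2$ on $[0,2]$, and with $\mathsf h'\le5$ on $[0,2D]$. For the Lipschitz version, keep $\mathsf h'\le5$ everywhere. For the log-Sobolev version, take $\mathsf h''=1$ beyond $3D$. Define
$$b(x)=\frac1d\,e^{-d\,\mathsf h(\|x\|)},\qquad\phi(x)=e^{-d\|x\|^2}\big(1-(\|x\|-\rho)_+^3\big)_+^3,$$
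$$\phi_e(x)=\int_0^1\phi(x-z_e(t))\,dt,\qquad p=\sum_e\phi_e,\qquad e^{-f}=b+p .$$
Both $b$ and $\phi$ are $C^2$ and log-concave. The function $p$ is supported in $\mathbb B_{2D}$.

Convexity gives $\mathsf h(u)\ge4u-4$. Consequently,
$$\int_2^\infty u^{d+1}e^{-d\mathsf h(u)}du\le Ce^{-3d},\qquad\int_{1/2}^1u^{d-1}e^{-du^2}du\ge e^{-2d}.$$
For large $d$, the normalized background $b$ thus has bounded second moment and at least half its mass in $\mathbb B_2$. It follows that $\int b\le\int\phi$. The normalizing constant
$$Z=\int b+2N\int\phi$$
depends only on $N$, and its two possible values differ by a factor of at least $N_0/2$.

**Smoothness.** On $\mathbb B_{2D}$, we have $b\ge e^{-10dD}/d$, and hence $e^{-d\rho^2}\le e^{-d}b$. For $i=1,2$, $x\in\mathbb B_{2D}$ and $z\in\mathbb B_D$, differentiation gives
$$\|\nabla^i\phi(x-z)\|\le Cd^i\big(\phi(x-z)+e^{-d}b(x)\big).$$
The second term covers the region where the cutoff is active. Summing over the at most $e^d$ edges yields $\|\nabla^i(b+p)\|\le Cd^i(b+p)$ on $\mathbb B_{2D}$.

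Outside that ball, $f=d\,\mathsf h(\|x\|)+\log d$. Therefore $\|\nabla^2f\|\le Cd^2$ everywhere. In the Lipschitz version, also $\|\nabla f\|\le Cd$ everywhere.

**Poincaré inequality.** With probability $1-o(1)$, the second adjacency eigenvalue is at most $3.6$ (Friedman, 2008). Assume this event. Along each edge,
$$\sup_t|g(z_e(t))-g(z_e(0))|^2\le4D^2\int_0^1\|\nabla g(z_e(t))\|^2dt .$$
Combining this with the spectral gap shows that a uniform point on a uniform edge has bounded Poincaré constant. So does its convolution with the normalized $\phi$, which is the normalized $p$. The normalized $b$ has bounded constant by log-concavity.

On $\mathbb B_2$ we have $p\ge e^{-5}b/D$, as is seen by integrating over $t\le1/(dD)$ along an edge leaving vertex $1$. Let $\int gp=0$, and let $\bar g$ be the mean of $g$ under $b$. Then
$$\bar g^2\int b\le2\bar g^2\int_{\mathbb B_2}b\le4\int_{\mathbb B_2}g^2b+4\int(g-\bar g)^2b .$$
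The two Poincaré inequalities now give $\int g^2(b+p)\le C\int\|\nabla g\|^2(b+p)$. The same proof works when $b$ is restricted to a convex set containing $\mathbb B_{2D}$, which justifies the truncation mentioned after Theorem 2.

**Log-Sobolev inequality.** In the second version, $\langle\nabla f(x),x\rangle\ge\frac d2\|x\|^2-Cd$. Let $\nu=g^2\pi$ be a probability measure, with $g$ smooth and compactly supported, and put $I=\mathrm{FI}(\nu\|\pi)$. Integration by parts gives
$$\frac d2\,\mathbb E_\nu\|x\|^2\le Cd+\sqrt{I\,\mathbb E_\nu\|x\|^2}.$$
Thus $W_2^2(\nu,\pi)\le C(1+I/d^2)$. The HWI inequality (Otto and Villani, 2000) yields
$$\mathrm{KL}(\nu\|\pi)\le W_2\sqrt I+Cd^2W_2^2\le C(I+d^2).$$
A defective inequality $\mathrm{KL}\le a_1I+a_2$, together with a Poincaré inequality, gives log-Sobolev constant $O(a_1+(1+a_2)C_{\rm PI})$ (Bakry, Gentil and Ledoux, 2014, Proposition 5.1.3). Here this is $O(d^2)$.

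**Indistinguishability.** We no longer condition on the spectral event. Fix an algorithm making $Q\le e^{d/10}$ requests, and simulate it by exposing the graph gradually.

A vertex is *seen* once its position is exposed. *Opening* a vertex exposes its remaining edges and the positions of its neighbors. Initially only vertex $1$ is seen. Requests are answered as follows.

- At a query point $x$, open any seen vertex within $D/10$ of $x$. Answer using $b$ and the exposed edges only.
- For a sample, choose and open a uniform vertex $u$. Choose $i\in\{1,2\}$ uniformly, and sample from the normalized $\phi_{(u,\sigma_i(u))}$.

Abort if a newly exposed edge or a uniformly chosen vertex leads to a vertex already seen, or if two seen vertices are within $D/5$. Before an abort, each request opens at most one vertex. The probability of an abort is therefore at most $CQ^2(N_0^{-1}+5^{-d})$.

The same bound holds if, at the end, we open all vertices seen so far. So we may also assume that no unexposed edge ever joins two seen vertices.

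Until an abort, the simulation can be coupled with one on infinitely many $4$-regular trees, in which new positions are independent and each sample request starts a new tree. That experiment does not depend on $N$.

It remains to compare the simulation with the true oracle. A true sample comes from $b$ with probability at most $1/N_0$, and otherwise has the simulated law. A query is answered correctly unless it lies within $\rho+2$ of an unexposed edge.

Condition on the permutations and on the simulated history through the opening step for a query $x$. The unseen positions are still independent and uniform. Except with probability $N10^{-d}$, all of them are farther than $D/10$ from $x$. Every unopened vertex is then that far from $x$, which also excludes unexposed loops.

Consider an unexposed edge with distinct endpoints $u,w$, where $w$ is unseen. Fix $z_u$ with $\|z_u-x\|>D/10$. If the edge passes within $\rho+2$ of $x$, then $z_w-z_u$ makes an acute angle with $x-z_u$, whose sine is at most $10(\rho+2)/D$. Thus $z_w$ lies within $20(\rho+2)\le D/20$ of a fixed segment of length $2D$. This region is covered by $21$ balls of radius $D/10$, so it has probability at most $21\cdot10^{-d}$.

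A union bound shows that the true transcript is within TV distance
$$CQ^2\big(N_0^{-1}+5^{-d}\big)+22Q(e/10)^d=o(1)$$
of a law that does not depend on $N$.

**Conclusion.** The two values of $\log Z$ differ by more than $d/5$. An algorithm contradicting (a) would identify $N$ with probability $2/3-o(1)$, which is impossible.

For (b), take two independent instances, translated by $\pm3D$ along the first coordinate. Let their sizes be either $(N_0,N_0^2)$ or $(N_0^2,N_0)$. The two transcripts are again within $o(1)$ in TV. The target puts mass $1-o(1)$ on the halfspace containing the larger graph. In at least one of the two cases, the output lies there with probability at most $1/2+o(1)$. Discarding the $o(1)$ fraction of instances without a spectral gap leaves an instance with TV error at least $2/5$. ∎

### B.6. Proof of Theorem 3

Take $\tau_t=\lceil1/\lambda\rceil$ at every depth, $s=r/\sqrt{2\log(2(d+m)B)}$ and $N=\lceil nK/\varepsilon^3\rceil$. Let $B$ be the least integer with $B\ge(T/\varepsilon)^2$, and set $\delta_0=\varepsilon/(TB)$. Then $T=\widetilde O(\kappa n)$, and the cost $O(NTB)$ is as stated.

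**Accuracy of the steps.** Write $p_s=p*\mathcal N(0,s^2I)$. Use the construction of Lemma 3 for $\bar\pi$, and let $x,\tilde x$ denote the signal coordinates. With exact denoising proposals, the density of the ideal output relative to the proposal is
$$\omega=\omega_0\,p_s(\tilde x)/p(x).$$
This is proportional to the weight $\psi(y-A(x))$ used by the algorithm.

The signal marginal of $\bar\pi$ is at most $2p$, so $\mathbb E[p_s(\tilde x)/p(x)]\le2$. By (5) and Cauchy–Schwarz,
$$\mathbb E\min(1,\omega/B)\le1/B+\mathbb E\big[\sqrt{\omega/B};\mathsf E\big]\le4/\sqrt B .$$
Inexact proposals add at most $2B\delta$. By Lemma 2, the steps are $\beta$-accurate with $T\beta\le6\varepsilon$.

**Tracking the measurement.** Condition on $y\in\mathcal Q$. The leaf containing $y$ then has law $\bar\pi(\ell)$. Apply Lemma 4 with $S=M=1$ and $\nu=\mu_0\wedge\bar\pi$. By (6),
$$\mathbb E(1-\nu(h_{o,\ell}))_+=1-\nu(1)\le\varepsilon+\delta\le2\varepsilon .$$
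Hence $\mathbb E(1-\Gamma(1))_+\le11\varepsilon$. Since $\Gamma\le\Lambda\mu_n$, every measurable set $E$ satisfies
$$\mu_n(E)\le\Gamma(E)+\big(\Lambda-\Gamma(1)\big)+(1-\Gamma(1))_+ .$$
This also holds, with arbitrary $\mu_n$, if the population dies. Let $E$ depend on $\ell$, and use $\mathbb E[\Gamma\mid\ell]\le\bar\pi_\ell$ and $\mathbb E\Lambda\le1$. A final particle is then within $22\varepsilon$ of $\bar\pi_\ell$ in TV, on average over $\ell$.

**From the leaf to the measurement.** Average the density $p(x)\psi(y-A(x))$ over the grid intervals of one $y$-coordinate. These have length at most $a$, so the density changes by at most $2\varepsilon/m$ in $L^1$. Averaging is an $L^1$ contraction. Treating all $m$ coordinates and normalizing on $\mathbb R^d\times\mathcal Q$ therefore changes $\bar\pi$ by at most $4\varepsilon$ in $L^1$.

Under the averaged density, the law of $x$ given $y$ is the signal marginal of $\bar\pi_\ell$. Its mean TV distance from the true posterior is thus at most $4\varepsilon$. Adding $\mathbb P(y\notin\mathcal Q)\le\varepsilon$ gives a total error of at most $27\varepsilon$. ∎
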